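\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Null}{\mathrm{Null}}
\newcommand{\IM}{\mathrm{IM}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ll}{\mathcal{L}_\ell}
\newcommand{\hL}{\hat{\mathcal{L}}_\ell}

\title{Dihedral Formation Control on Cycle Graphs:\\ A Short Proof by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

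\begin{document}
\maketitle

\begin{abstract}
Martinez and Zelazo showed that $n$ planar integrator agents reach a formation with full dihedral symmetry if they enforce reflections along a spanning tree of the cycle $C_n$ and one agent is attracted to its mirror line. Convergence is exponential, and the limit is the orthogonal projection of the initial state onto the symmetric configurations. We give a short, self-contained proof of this theorem for every $n\ge3$, every spanning tree and every anchor. The symmetric configurations form a nonzero subspace of the equilibria, and the equilibria have dimension at most one, so the two coincide. Separately, we show that the convergence rate is the algebraic connectivity of a tree on $2n$ vertices.
\end{abstract}

\section{Introduction}

In distributed formation control, a multi-agent system must reach a prescribed arrangement although each agent hears only from a few neighbors. The arrangement is usually encoded by distances \citep{Krick2009} or bearings \citep{Zhao2019}, and rigidity theory then calls for $2n-3$ links among $n$ agents in the plane.

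Fewer links suffice when the target is symmetric. \citet{Zelazo2025} combined distance constraints with a symmetry-forcing potential, for groups that act freely on the agents. \citet{MZrot} dropped the distances and obtained rotational symmetry from $n-1$ links. The dihedral case, in which the action is not free, was treated by \citet{MZ}. Their main result (Theorem~3 there) states that $n-1$ reflection constraints and one anchored agent stabilize the set of $\C_{nv}$-symmetric configurations, and it gives the limit explicitly.

Their proof, the only one we know of, works upward from the enforced constraints to the whole group. It parametrizes the null-space of the unanchored Laplacian by a recursion along paths (their Proposition~1), propagates a mirror line to every agent (Lemma~1), and computes the anchored null-space (Proposition~2). It then diagonalizes the dynamics and checks that the limit is symmetric, first under reflections and then under rotations.

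This note replaces that chain by a dimension count. One nonzero symmetric configuration exists, all symmetric configurations are equilibria, and the equilibria have dimension at most one. Hence every equilibrium is symmetric. We never solve the constraint equations, and we need neither the unanchored system, nor the mirror lines of the other agents, nor separate arguments for rotations and reflections. From the original proof we keep the sum-of-squares form of the Laplacian and the use of the spectral theorem.

The two facts behind the count are familiar. Symmetric rigidity theory builds a symmetric configuration by placing an orbit representative in the subspace fixed by its stabilizer \citep{SW2011}. In the theory of connection Laplacians, a null vector on a connected graph is determined by its value at one vertex; see \citet{Chung2014} and \citet{Tian2024}. Our contribution is to combine them, and we prove both in the form needed. The complete proof is in Section~\ref{sec:main}. Sections~\ref{sec:rate} and~\ref{sec:man}, on the exact rate and on maneuvering, are complements on which it does not depend.

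\paragraph*{Notations}
Graphs $\G=(\V,\E)$ are finite, simple and undirected, and a sum over $ij\in\E$ counts each edge once. The Laplacian $L(\G)$ is the symmetric matrix with $x^TL(\G)x=\sum_{ij\in\E}(x_i-x_j)^2$. We write $\Null$ and $\IM$ for null-space and image, $\|\cdot\|$ and $\dist$ for Euclidean norm and distance, $\mathbf 1_n$ for the all-ones vector, and $\otimes$ for the Kronecker product.

\section{Preliminaries}

\subsection{Symmetry in the Cycle Graph}

Let $n\ge3$, and read the vertices $\V=\{1,\dots,n\}$ of the cycle $C_n$ modulo $n$. The group $\Gamma=\Aut(C_n)$ consists of the $n$ rotations $k\mapsto a+k$ and the $n$ reflections $k\mapsto a-k$. For an edge $ij$ and a vertex $\ell$, put
\[
\gamma_{ij}=\gamma_{ji}:k\mapsto i+j-k,\qquad \gamma_\ell:k\mapsto 2\ell-k .
\]
Thus $\gamma_{ij}$ is the unique reflection that exchanges $i$ and $j$. From the list of elements we also see that
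\begin{equation}\label{eq:stab}
\text{the only elements of $\Gamma$ that fix $\ell$ are $\id$ and $\gamma_\ell$.}
\end{equation}
For even $n$, the $\gamma_{ij}$ are the \emph{free reflections} of \citet{MZ}. For odd $n$, each $\gamma_{ij}$ fixes the vertex opposite its edge. The parity of $n$ plays no role below.

\subsection{Symmetry in Frameworks}

Fix a homomorphism $\tau:\Gamma\to O(2)$ that realizes $\Gamma$ as the dihedral point group $\C_{nv}$. In particular, $\tau(\gamma_\ell)$ is the reflection across a line $\Ll$ through the origin. Let $\hL$ be a unit vector along this line.

\begin{definition}
A configuration $p=[p_1^T\ \cdots\ p_n^T]^T\in\R^{2n}$ is \emph{$\C_{nv}$-symmetric} if it lies in the linear subspace
\[
\F=\{p\in\R^{2n}\mid \tau(\gamma)p_i=p_{\gamma(i)}\ \text{for all }\gamma\in\Gamma,\ i\in\V\}.
\]
\end{definition}

\section{Dihedral Formation Control for $C_n$}

\subsection{Problem Setup}

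The agents are integrators, $\dot p_i=u_i\in\R^2$. They communicate over a spanning tree $\G_I=(\V,\E_I)$ of $C_n$, and one agent $\ell$ is the \emph{anchor}. The control law of \citet{MZ} is
\begin{equation}\label{eq:law}
u_i=\sum_{j:\,ij\in\E_I}\big(\tau(\gamma_{ij})p_j-p_i\big)+
\begin{cases}\tau(\gamma_\ell)p_\ell-p_\ell,& i=\ell,\\ 0,& i\ne\ell.\end{cases}
\end{equation}
Write the closed loop as $\dot p=-\Q p$, so that $\Q$ is their augmented matrix-weighted Laplacian. The matrices $\tau(\gamma_{ij})$ and $\tau(\gamma_\ell)$ are orthogonal involutions, hence symmetric. Therefore $\Q$ is symmetric, and expanding the squares shows that
\begin{equation}\label{eq:sos}
p^T\Q p=\sum_{ij\in\E_I}\|p_i-\tau(\gamma_{ij})p_j\|^2+\tfrac12\|p_\ell-\tau(\gamma_\ell)p_\ell\|^2 .
\end{equation}

To describe the limit, choose for each agent $i$ any $g_i\in\Gamma$ with $g_i(\ell)=i$, and set
\[
S_i=\tau(g_i),\qquad V_0=\begin{bmatrix}(S_1\hL)^T&\cdots&(S_n\hL)^T\end{bmatrix}^T .
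\]
Each block of $V_0$ is a unit vector, so $\|V_0\|^2=n$. The matrices $S_i$ of \citet{MZ} are the special case in which $g_i$ is the composition of the edge reflections along the tree path from $\ell$ to $i$.

\subsection{Convergence to Full $\C_{nv}$ Symmetry}\label{sec:main}

\begin{theorem}[{\citealp[Theorem~3]{MZ}}]\label{th:main}
Let $n\ge3$, let $\G_I$ be a spanning tree of $C_n$, and let $\ell\in\V$. Under the control \eqref{eq:law}, the set $\F$ is globally exponentially stable. More precisely, $\Pi=\frac1nV_0V_0^T$ is the orthogonal projection onto $\F$, and for all $p(0)\in\R^{2n}$ and $t\ge0$,
\begin{equation}\label{eq:conv}
\|p(t)-\Pi p(0)\|\le e^{-\lambda t}\,\dist(p(0),\F),
\end{equation}
where $\lambda>0$ is the smallest nonzero eigenvalue of $\Q$. In particular,
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}p(t)=\frac1nV_0V_0^Tp(0),\qquad
\lim_{t\to\infty}p_i(t)=\frac1nS_i\hL\hL^T\sum_{k=1}^nS_k^Tp_k(0).
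\end{equation}
\end{theorem}

\begin{proof}
\emph{i) $V_0\in\F$.} Let $\gamma\in\Gamma$ and $i\in\V$. The element $g_{\gamma(i)}^{-1}\gamma g_i$ fixes $\ell$, so by \eqref{eq:stab} its image under $\tau$ fixes $\hL$. That is, $\tau(\gamma)S_i\hL=S_{\gamma(i)}\hL$.

\smallskip
\emph{ii) $\F\subseteq\Null(\Q)$.} If $p\in\F$, then every term of \eqref{eq:law} is zero.

\smallskip
\emph{iii) $\dim\Null(\Q)\le1$.} If $\Q p=0$, then every square in \eqref{eq:sos} is zero. So $p_\ell\in\Ll$, and $\|p_i\|=\|p_j\|$ on every edge of the connected graph $\G_I$. Thus $p_\ell=0$ forces $p=0$, and the linear map $p\mapsto p_\ell$ embeds $\Null(\Q)$ in the line $\Ll$.

\smallskip
Since $V_0\neq0$, these three facts give
\[
\IM(V_0)=\F=\Null(\Q),
\]
and $\Pi$ is the orthogonal projection onto this line because $\|V_0\|^2=n$. By \eqref{eq:sos}, the symmetric matrix $\Q$ is positive semidefinite. By the spectral theorem, $e^{-\Q t}$ fixes $\Null(\Q)$ pointwise and has norm $e^{-\lambda t}$ on its orthogonal complement. Hence $p(t)-\Pi p(0)=e^{-\Q t}\big(p(0)-\Pi p(0)\big)$ satisfies \eqref{eq:conv}. The formulas \eqref{eq:limit} are $\Pi p(0)$ and its $i$-th block.
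\end{proof}

Step i) also makes precise one point of the original argument. There, rotational symmetry of the limit is derived from an identity that reads $g_{\rho(i)}=\rho g_i$ in our notation, with $\rho$ a rotation. For path products this holds only up to a right factor $\gamma_\ell$. For instance, if $i=\ell$ and $\rho(\ell)$ is a tree neighbor of $\ell$, one side is a reflection and the other a rotation. The extra factor is harmless because $\tau(\gamma_\ell)$ fixes $\hL$.

\begin{example}
Let $\Ll$ be the horizontal axis with $\hL=[1\ \ 0]^T$, and let $\tau$ send $k\mapsto k+1$ to the rotation by $2\pi/n$. Choosing the $g_i$ to be rotations shows that the blocks of $V_0$ are $q_i=[\cos\theta_i\ \ \sin\theta_i]^T$, where $\theta_i=2\pi(i-\ell)/n$. By \eqref{eq:limit},
\[
p_i(t)\to\Big(\frac1n\sum_{k=1}^nq_k^Tp_k(0)\Big)q_i .
\]
The limit is a regular polygon whose signed radius is the average of the initial components $q_k^Tp_k(0)$. It collapses to the origin exactly when this average is zero.
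\end{example}

\subsection{Rate of Convergence}\label{sec:rate}

We next determine the constant $\lambda$. Orthogonal edge weights on a tree can be removed by a well-known change of frame at each vertex \citep{Chung2014,Tian2024}. If the coordinate axes are placed at $45^\circ$ to the mirror, the anchor also becomes an ordinary edge. This second step is the sum-and-difference substitution familiar from two-fold graph covers \citep{Bilu2006}.

Let $\T$ be the tree on $2n$ vertices formed by two copies of $\G_I$ and one edge joining the two copies of $\ell$. We use the following result of \citet{Fiedler1973}. The algebraic connectivity (the second smallest Laplacian eigenvalue) of a connected graph on $N\ge2$ vertices is at least $2(1-\cos(\pi/N))$, and the path attains this value.

\begin{proposition}
In the setting of Theorem~\ref{th:main}, $\Q$ is orthogonally similar to $L(\T)$. Hence $\lambda$ is the algebraic connectivity of $\T$, and
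\[
\lambda\ge4\sin^2\frac{\pi}{4n},
\]
with equality when $\ell$ is an end of the path $\G_I$.
\end{proposition}

\begin{proof}
Take the $S_i$ to be the path products, so that $S_\ell=I_2$ and $S_j=\tau(\gamma_{ij})S_i$ for every $ij\in\E_I$. Let $b^+$ and $b^-$ be the rotations of $\hL$ by $\pm45^\circ$. They form an orthonormal basis, and $\tau(\gamma_\ell)$ exchanges them. The change of variables $x_i^\pm=(b^\pm)^TS_i^Tp_i$ is therefore orthogonal. Since $\|p_i-\tau(\gamma_{ij})p_j\|=\|S_i^Tp_i-S_j^Tp_j\|$, it turns \eqref{eq:sos} into
\[
p^T\Q p=\sum_{ij\in\E_I}\big[(x_i^+-x_j^+)^2+(x_i^--x_j^-)^2\big]+(x_\ell^+-x_\ell^-)^2=x^TL(\T)x .
\]
This proves the similarity. Now apply Fiedler's result with $N=2n$, noting that $\T$ is a path when $\ell$ is an end of $\G_I$.
\end{proof}

\section{Formation Maneuvering}\label{sec:man}

Theorem~\ref{th:main} carries over to moving formations by the moving-frame argument of \citet{MZrot,MZ}, which we include for completeness. Suppose that all agents know a continuously differentiable translation $r(t)\in\R^2$, rotation $R(t)\in SO(2)$ and scale $s(t)>0$. Put
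\[
M=s\,(I_n\otimes R),\qquad c=p-\mathbf 1_n\otimes r,\qquad \F_t=\mathbf 1_n\otimes r(t)+M(t)\F .
\]
With every mirror, including that of the anchor, turning with $R$, the maneuvering law is
\begin{equation}\label{eq:man}
u=-M\Q M^{-1}c+\mathbf 1_n\otimes\dot r+\dot MM^{-1}c .
\end{equation}

\begin{corollary}
In the setting of Theorem~\ref{th:main}, every trajectory under \eqref{eq:man} satisfies
\[
\dist(p(t),\F_t)\le\frac{s(t)}{s(0)}\,e^{-\lambda t}\,\dist(p(0),\F_0),\qquad t\ge0 .
\]
In particular, if $s$ is bounded, the agents approach the moving target $\F_t$ exponentially.
\end{corollary}

\begin{proof}
The state $\zeta=M^{-1}c$ obeys $\dot\zeta=M^{-1}(\dot c-\dot MM^{-1}c)=-\Q\zeta$, and $\dist(p(t),\F_t)=s(t)\,\dist(\zeta(t),\F)$. Apply \eqref{eq:conv} to $\zeta$.
\end{proof}

This statement differs from Theorem~4 of \citet{MZ} in that the target set rotates with $R$ and the factor $s(t)/s(0)$ is explicit. The factor cannot be dropped, since equality holds when $\zeta(0)$ is an eigenvector of $\Q$ for $\lambda$.

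\section{Conclusion}

For integrator agents on a spanning tree of $C_n$ with one anchor, convergence to full dihedral symmetry follows from the inclusions $\IM(V_0)\subseteq\F\subseteq\Null(\Q)$ and the bound $\dim\Null(\Q)\le1$. The group enters through the stabilizer of the anchor, and the interaction graph enters only through its connectivity. A separate change of variables identifies the closed loop with ordinary consensus on a tree with $2n$ vertices, which gives its exact rate. Directed interaction graphs, for which $\Q$ need not be symmetric, are not covered by this argument.

\end{document}
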